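\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tail}{\bar\Phi}
\newcommand{\eone}{\mathbf{e}_1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Anchored Phase Retrieval beyond the\\ Breakdown Point of Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $x_0\in\R^n$ from $m=O(n)$ Gaussian magnitude measurements, an adversarially chosen fraction $\delta$ of which are corrupted, given an anchor $\phi$ with $\|\phi-x_0\|\le r\|x_0\|$. Hand and Voroninski proved that the RobustPhaseMax linear program succeeds when $r<1/2$ and $\delta$ is a small unspecified constant. Under the same hypotheses, we give a polynomial-time algorithm that recovers every $x_0$ \emph{exactly} with $\delta=0.26$. For general $r$ it works up to a threshold $\delta^*(r)$, which exceeds $0.31$ for accurate anchors and is matched by a low-degree lower bound. We also find the exact breakdown point of RobustPhaseMax for every anchor and penalty, with an explicit sample size. It is about $0.096$ for the worst anchor with $r=1/2$, and about $0.239$ for a perfect anchor.
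\end{abstract}

\section{Introduction}

A basic measure of the robustness of a recovery method is its breakdown point: the largest fraction of the data that an adversary can rewrite without defeating it. For linear measurements, Cand\`es and Tao \cite{CT} showed that $\ell_1$ minimization corrects a constant fraction of errors among $O(n)$ Gaussian observations. Dwork, McSherry and Talwar \cite{DMT} then found its breakdown point, approximately $0.239$. This is the fraction of the entries of a Gaussian vector that can carry half of its $\ell_1$ norm.

In phase retrieval only magnitudes are recorded, and detector failures make gross errors common. We observe
\begin{equation}\label{model}
b_i=|\ip{a_i}{x_0}|+\eta_i,\quad i=1,\dots,m,\qquad |\supp(\eta)|\le\delta m,
\end{equation}
where the $a_i$ are independent standard Gaussian vectors. Both the support and the values of $\eta$ may depend on the $a_i$, on $x_0$, and on any initial guess that we hold. We show that an initial guess of relative error $1/2$ permits exact recovery in polynomial time with $m=O(n)$ and $\delta=0.26$.

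One line of earlier work lifts the problem to a space of matrices, following PhaseLift \cite{CSV}. Hand \cite{Hand} proved that this approach withstands a small constant fraction of arbitrary errors. Huang, Li and Xu \cite{HLX1} obtained the explicit fraction $0.1185$ for a robust form of PhaseLift.

A second line uses nonconvex optimization in $\R^n$. Median truncation \cite{ZCL} tolerates a small constant fraction of outliers. The methods of Duchi and Ruan \cite{DR} and of Kim and Lee \cite{KL} tolerate fractions up to $1/4$, provided that the corrupted set does not depend on the measurement vectors. For the adversary in \eqref{model}, the largest fraction that we know of in the literature at $m=O(n)$ is $0.2043$. Huang, Li and Xu \cite{HLX2} proved that this is the breakdown point of the global minimizer of the nonconvex loss $\sum_i\big||\ip{a_i}{x}|-b_i\big|$. Recent work such as \cite{DB} allows the $a_i$ to be corrupted too, for small $\delta$.

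A third line begins with PhaseMax \cite{BR,GS}, a linear program in $\R^n$ that relies on an initial guess $\phi$, called an anchor. Its phase transition without corruptions was computed in \cite{DTL}. Hand and Voroninski \cite{HV} added penalized slack variables and proved that the resulting program, RobustPhaseMax, recovers a fixed $x_0$ from \eqref{model} if $\|\phi-x_0\|<0.5\|x_0\|$, $m\ge cn$, and $\delta$ is small. Their proof requires $\delta<0.0004$. We determine the true breakdown point of their program. It never exceeds the constant $0.239$ of linear decoding, so a different method is needed to reach $0.26$.

Our method looks for a direction that correlates with the current error, using first and second moments of the $a_i$ weighted by functions of the residuals. This idea comes from filtered PCA \cite{CM} and from the robust multi-index learners of Diakonikolas et al.\ \cite{DIKZ,DIKR}, who also prove lower bounds when such moments are uninformative. Stepping along directions found from moments goes back at least to \cite{LL}. We compare candidates by their median residual, as in \cite{Rou}, and finish with an elimination loop in the spirit of \cite{Tar}. Our lower bound uses the moment-matching method of \cite{DKS} and a low-degree calculation like that of \cite{DPLB}. What we add is the threshold as a function of the anchor, its numerical evaluation, and exact recovery up to that threshold from $O(n)$ measurements.

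The resulting guarantee improves on \cite{HV} and \cite{HLX2} in the fraction of corruptions, and it holds for all signals and anchors at once. Unlike \cite{HLX2}, it needs an anchor and comes with an efficient algorithm. It shows that the breakdown point of $\ell_1$ decoding is no barrier to efficient recovery at optimal sample complexity, even when the signs of the measurements are lost.

\section{Main results}

Let $A$ be the matrix with independent rows $a_i\sim\mathcal N(0,I_n)$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $x_+=\max(x,0)$, and $\sgn(0)=1$. The standard normal density is $\nu$ and its upper tail is $\tail$.

We first define the threshold. Let $P,Z$ be independent standard normal variables, and let
\[
y_t(p,z)=\frac{|p+tz|-|p|}{t}\quad(t>0),\qquad y_0(p,z)=z\sgn(p).
\]
If the error $x_0-v$ of an estimate $v$ is orthogonal to $v$ and has length $t\|v\|$, then $y_t(P,Z)$ models an uncorrupted residual at $v$, divided by the length of the error. Call a real random variable $Y$, jointly distributed with $P$ and $Z$, \emph{masking} if
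\begin{equation}\label{masking}
\E[Z\mid P,Y]=0\qquad\text{and}\qquad \E[Z^2-1\mid P,Y]=0.
\end{equation}
Such a residual hides the error from first and second moments. For $0<r<1$, set
\[
d(t)=\inf_{Y\text{ masking}}\PP\big(Y\ne y_t(P,Z)\big),\qquad
\delta^*(r)=\inf\Big\{d(t):\ 0\le t\le \frac{r}{\sqrt{1-r^2}}\Big\}.
\]

\begin{theorem}\label{thm:main}
For any $0<r<1$ and $0\le\delta<\delta^*(r)$, there are positive $c,\gamma$ and a deterministic algorithm with the following property. If $m\ge cn$, then with probability at least $1-e^{-\gamma m}$, simultaneously for all $x_0\ne0$, all $\phi$ with $\|\phi-x_0\|\le r\|x_0\|$, and all $b$ satisfying \eqref{model}, the algorithm returns $x_0$ on input $(A,b,\phi)$. It uses $O(m\log m)$ eigendecompositions of symmetric $n\times n$ matrices and $O(m^2n^2\log m)$ further operations on real numbers. In particular, this holds for $r=1/2$ and $\delta=0.26$.
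\end{theorem}

All constants depend only on $r$ and $\delta$. They come from a compactness argument, and we make no claim that they are practical. The last sentence of the theorem follows from the next proposition.

\begin{proposition}\label{prop:values}
We have $\delta^*(1/2)>0.26$. Moreover, for all $0<r<1$,
\[
\max\Big\{0.222,\ 0.3108-\frac{\arcsin r}{\pi}\Big\}\le\delta^*(r)<0.3174 .
\]
\end{proposition}

Above $\delta^*(r)$, recovery would solve a testing problem on which low-degree polynomials fail.

\begin{proposition}\label{prop:hard}
Let $\delta>\delta^*(r)$ and $m,n\to\infty$. There are distributions $\PP_0,\PP_1$ for $(A,b)$ with the following properties.
\begin{enumerate}
\item[(i)] Under $\PP_1$, the matrix $A$ is standard Gaussian, and $b$ consists of the magnitude measurements of a random $x_0$ with $\|\eone-x_0\|\le r\|x_0\|$, where $\eone$ is the first basis vector. The number of corruptions is binomial, with a fixed rate less than $\delta$.
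\item[(ii)] An algorithm that finds $x_0$ with probability $1-o(1)$ under $\PP_1$, from the anchor $\eone$ and the first half of the measurements, yields a test between $\PP_0$ and $\PP_1$ with error $o(1)$ at an extra cost of $O(mn)$.
\item[(iii)] Let $Dm^{2/3}=o(n)$. If $f\in L^2(\PP_0)$ is a polynomial of degree at most $D$ in $A$, with coefficients depending arbitrarily on $b$, then $|\E_1f-\E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}$, uniformly in $f$.
\end{enumerate}
\end{proposition}

For $m=O(n)$ this covers every degree $D=o(n^{1/3})$. Such a bound is standard evidence of computational hardness \cite{KWB}, but it is not a lower bound against all efficient algorithms.

Our second theorem concerns the RobustPhaseMax program of \cite{HV}, with penalty $\lambda>0$:
\begin{equation}\label{RPM}
\max_{x\in\R^n,\ e\in\R^m}\ \ip{\phi}{x}-\lambda\sum_{i=1}^m e_i
\quad\text{subject to}\quad |\ip{a_i}{x}|\le b_i+e_i,\quad e_i\ge0,\quad i=1,\dots,m.
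\end{equation}
We say that \eqref{RPM} \emph{tolerates} $\delta$ if $(x_0,(-\eta)_+)$ is its unique maximizer for every $\eta$ as in \eqref{model}. Define $\tau$ by $2\tail(\tau)=\delta$, and let
\[
\beta=e^{-\tau^2/2},\qquad
\Delta=\Big\|\frac{\sqrt{2\pi}}{\lambda m}\,\phi-\frac{x_0}{\|x_0\|}\Big\|.
\]

\begin{theorem}\label{thm:lp}
For any $\delta,\varepsilon\in(0,1)$ there are positive $C,\gamma$ such that, for all $m,n$ and any fixed $x_0\neq0$, $\phi$ and $\lambda>0$, the following hold with probability at least $1-Ce^{-\gamma m}$.
\begin{enumerate}
\item[(a)] If $\sqrt{\Delta^2+2\pi n/m}\le1-2\beta-\varepsilon$, then \eqref{RPM} tolerates $\delta$.
\item[(b)] If $\Delta\ge1-2\beta+\varepsilon$, then \eqref{RPM} does not tolerate $\delta$.
\item[(c)] Simultaneously for all anchors and penalties with $\Delta+\sqrt{2\pi n/m}\le1-2\beta-\varepsilon$, including those that depend on the data, \eqref{RPM} tolerates $\delta$.
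\end{enumerate}
\end{theorem}

Thus for $\Delta<1$ the breakdown point of RobustPhaseMax, in the limit of large $m/n$, is exactly
\[
2\,\tail\Big(\sqrt{2\log\tfrac{2}{1-\Delta}}\Big).
\]
This is about $0.2390$ at $\Delta=0$ and $0.0959$ at $\Delta=1/2$. The choice $\lambda=\sqrt{2\pi}\|x_0\|/m$ makes $\Delta$ the relative error of the anchor. With this choice and an anchor as in \cite{HV}, for example, $m\ge26n$ suffices for $\delta=0.05$. An anchor of relative error $1/2$ can make an angle of $30^\circ$ with $x_0$, and then $\Delta\ge1/2$ for every $\lambda$.

\section{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Call $A$ \emph{$k$-regular} if, for every $Q\in\R^{n\times j}$ with orthonormal columns and $j\le101k^2$, the empirical distribution of $Q^\top a_1,\dots,Q^\top a_m$ is within $1/k$ of $\mathcal N(0,I_j)$ in the quadratic Wasserstein distance $W_2$. Let $k\ge1000$ be the integer given by Lemma \ref{lem:direction}. By Lemma \ref{lem:regular}, $A$ is $k$-regular with the stated probability. The rest of the proof is deterministic. Note that $\delta<1/3$ by Proposition \ref{prop:values}.

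The algorithm has two ingredients. The first is a score. Let $\mu(w)$ be the $\lceil m/2\rceil$th smallest of the numbers $\big||\ip{a_i}{w}|-b_i\big|$ if $\ip{w}{\phi}\ge0$, and let $\mu(w)=\infty$ otherwise. With $K=60/\sqrt{1-r^2}$, Lemma \ref{lem:median} gives
\begin{alignat}{2}
&K^{-1}\|w-x_0\|\le\mu(w)\le K\|w-x_0\|\qquad&&\text{if }\mu(w)<\infty,\label{score}\\
&\mu(w)<\infty&&\text{if }\|w-x_0\|\le\|x_0\|/K.\label{finite}
\end{alignat}
The second is a set of search directions. Let $\omega(y)=y/(1+|y|)$. For $w\ne0$, $\rho>0$ and integers $0\le j,l\le k$, put
\[
T_i^{jl}=\omega\Big(\frac{\ip{a_i}{w}}{\|w\|}\Big)^{j}\,\omega\Big(\frac{b_i-|\ip{a_i}{w}|}{\rho}\Big)^{l},
\]
\[
g_{jl}=\frac1m\sum_{i=1}^m T_i^{jl}a_i,\qquad
M_{jl}=\frac1m\sum_{i=1}^m T_i^{jl}(a_ia_i^\top-I).
\]
Let $\mathcal E(w,\rho)$ consist of $w/\|w\|$, the normalizations of the nonzero $g_{jl}$, and, for each $M_{jl}$, the members of an orthonormal eigenbasis whose eigenvalues have magnitude at least $1/(2k)$. Let $\mathcal E(0,\rho)=\emptyset$ and $\kappa=1/(45k^{3/2})$.

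By Lemma \ref{lem:direction}, $|\mathcal E(w,\rho)|=O(k^4)$. The same lemma shows that if $D=\|w-x_0\|\in(0,r\|x_0\|]$ and $D\le\rho\le(1+1/k)D$, then some $q\in\mathcal E(w,\rho)$ has $|\ip{q}{x_0-w}|\ge\kappa D$. For one choice of sign we therefore have
\begin{equation}\label{step}
\|w\pm\kappa\rho q-x_0\|^2\le D^2-\kappa^2(2\rho D-\rho^2)\le(1-\kappa^2/2)D^2 .
\end{equation}

First, we construct a map $\mathcal R$ that halves the error on
\[
\mathcal B=\{v:\ \|v-x_0\|\le r\|x_0\|,\ \mu(v)<\infty\}.
\]
Let $v\in\mathcal B$. If $\mu(v)=0$, then $v=x_0$ and we set $\mathcal R(v)=v$. Otherwise, let $\mathcal G$ consist of the numbers $K\mu(v)(1+1/k)^{-j}$, $j=0,1,\dots$, that are at least $\mu(v)/(2K^3)$. Starting from $\mathcal L_0=\{v\}$, form the lists
\[
\mathcal L_{j+1}=\mathcal L_j\cup\{w\pm\kappa\rho q:\ w\in\mathcal L_j,\ \rho\in\mathcal G,\ q\in\mathcal E(w,\rho)\}.
\]
Let $J$ be the least integer with $(1-\kappa^2/2)^{J/2}\le1/(2K^2)$, and let $\mathcal R(v)$ minimize $\mu$ over $\mathcal L_J$. The sizes of $\mathcal G$ and $\mathcal L_J$ are bounded in terms of $k$ and $K$. Computing $\mathcal R(v)$ thus takes $O(1)$ eigendecompositions and $O(mn^2)$ other operations.

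Write $D_0=\|v-x_0\|$. By \eqref{score}, for each $D\in[D_0/(2K^2),D_0]$ some $\rho\in\mathcal G$ satisfies $D\le\rho\le(1+1/k)D$. Hence \eqref{step} applies to the point of $\mathcal L_j$ nearest to $x_0$ as long as its error is at least $D_0/(2K^2)$. It follows that $\mathcal L_J$ contains a point with error at most $D_0/(2K^2)$. By \eqref{finite} and \eqref{score}, that point has score at most $D_0/(2K)$. Using \eqref{score} again,
\begin{equation}\label{halve}
\mathcal R(v)\in\mathcal B\qquad\text{and}\qquad\|\mathcal R(v)-x_0\|\le\tfrac12\|v-x_0\|.
\end{equation}

Second, we reduce to a linear system. Since $\phi\in\mathcal B$, applying $\mathcal R$ to it $\lceil2\log_2K\rceil$ times gives $v_0\in\mathcal B$ with $\|v_0-x_0\|\le r\|x_0\|/K^2$. Let
\[
\sigma_i=\sgn\ip{a_i}{v_0},\qquad \xi_i=\sigma_ib_i-\ip{a_i}{x_0},\qquad S_0=\{i:\xi_i=0\}.
\]
If $\eta_i=0$ and $\xi_i\neq0$, then $|\ip{a_i}{x_0}|\le|\ip{a_i}{v_0-x_0}|$. By Lemma \ref{lem:median}, the left side is less than $0.05\|x_0\|$ for at most $0.06m$ indices. Because $\|A\|\le2\sqrt m$ and $K\ge60$, the right side is at least $0.05\|x_0\|$ for at most $0.01m$ indices. Thus $|S_0|\ge(1-\delta-0.07)m\ge m/2$. For every $S\supseteq S_0$ and every $h$, the same lemma gives
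\begin{equation}\label{cond}
\|A_Sh\|^2\ge0.44m\,(0.05)^2\|h\|^2\ge m\|h\|^2/K^2 .
\end{equation}

Finally, we delete the indices outside $S_0$ one at a time. Start with $S=\{1,\dots,m\}$ and repeat the following steps.
\begin{enumerate}
\item Let $w$ be the least squares solution of $\ip{a_i}{w}=\sigma_ib_i$, $i\in S$. If $\mu(w)=0$, return $w$.
\item Let $v$ be whichever of $w$ and $v_0$ has the smaller score. Apply $\mathcal R$ to it $\lceil\log_2(6K^3\sqrt m)\rceil$ times, and call the result $v'$.
\item Delete from $S$ an index that maximizes $|\sigma_ib_i-\ip{a_i}{v'}|$ over $S$.
\end{enumerate}
By \eqref{score}, a returned vector equals $x_0$. Suppose that $S\supseteq S_0$ at the start of a pass, and let $N=\max_{i\in S}|\xi_i|$. Since $\|A_S(w-x_0)\|\le\|\xi_S\|\le\sqrt mN$, we get $\|w-x_0\|\le KN$ from \eqref{cond}. In particular, the algorithm stops if $N=0$.

Suppose that it does not stop. By \eqref{score}, $\|v-x_0\|\le K^2\|v_0-x_0\|\le r\|x_0\|$, so $v\in\mathcal B$. We also have $\|v-x_0\|\le K^2\|w-x_0\|\le K^3N$. The first of these inequalities follows from \eqref{score} if $\mu(w)<\infty$, and from \eqref{finite} and $v=v_0$ otherwise. By \eqref{halve},
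\[
\max_i|\ip{a_i}{v'-x_0}|\le2\sqrt m\,\|v'-x_0\|\le N/3 .
\]
The residuals in step 3 are therefore at most $N/3$ on $S_0$, while the largest is at least $2N/3$. The deleted index lies outside $S_0$, and $S\supseteq S_0$ is preserved. After at most $m/2$ deletions the algorithm returns $x_0$. It has applied $\mathcal R$ at most $O(m\log m)$ times, which gives the stated cost.
\end{proof}

The next proof applies Gordon's inequality to a nonconvex function of the measurements, a device also used in \cite{MZ}. The quantity $\beta$ is the one that governs linear decoding in \cite{DMT}.

\begin{proof}[Proof of Theorem \ref{thm:lp}]
By rotation invariance, take $x_0=\|x_0\|\eone$. Put $\bar\phi=\phi/(\lambda m)$ and $\chi=\sqrt{2\pi}\,\bar\phi-\eone$, so that $\|\chi\|=\Delta$. For each $x$ the unique optimal slack is $e_i=(|\ip{a_i}{x}|-b_i)_+$. Hence \eqref{RPM} amounts to minimizing
\[
F(x)=\frac1m\sum_i\big(|\ip{a_i}{x}|-b_i\big)_+-\ip{\bar\phi}{x}.
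\]
For $h=(h_1,h')\in\R\times\R^{n-1}$, let $w_i=\sgn(a_{i1})\ip{a_i}{h}$. Then $w=h_1|z|+Gh'$, where $z\in\R^m$ and $G\in\R^{m\times(n-1)}$ are independent and standard Gaussian, and $|z|$ is taken entrywise.

We have $|\ip{a_i}{x_0+h}|\ge|\ip{a_i}{x_0}|+w_i$. Passing from $x_0$ to $x_0+h$ therefore increases an uncorrupted summand by at least $(w_i)_+$, and any summand by at least $\min(w_i,0)=(w_i)_+-|w_i|$. With $\Omega=\supp(\eta)$,
\begin{equation}\label{descent}
F(x_0+h)-F(x_0)\ge\frac1m\sum_i(w_i)_+-\frac1m\sum_{i\in\Omega}|w_i|-\ip{\bar\phi}{h}.
\end{equation}
The right side is positively homogeneous in $h$. Let $\psi(y)=y_+-(|y|-\tau)_+-\delta\tau$ and $\Psi(w)=\frac1m\sum_i\psi(w_i)$. Since $|w_i|\le\tau+(|w_i|-\tau)_+$ and $|\Omega|\le\delta m$, the program tolerates $\delta$ whenever
\[
\Gamma(\bar\phi):=\min_{\|h\|=1}\big\{\Psi(h_1|z|+Gh')-\ip{\bar\phi}{h}\big\}>0.
\]
For a fixed unit $h$, $|w_i|$ is distributed as $|Z|$ and $\E w_i=h_1\sqrt{2/\pi}$. Thus
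\begin{equation}\label{mean}
\E(w_i)_+=\frac{1+h_1}{\sqrt{2\pi}},\qquad
\E|w_i|\mathbf 1_{|w_i|>\tau}=\frac{2\beta}{\sqrt{2\pi}},\qquad
\E\psi(w_i)=\frac{1+h_1-2\beta}{\sqrt{2\pi}}.
\end{equation}

First, we bound $\Gamma$ from below. We use Gordon's inequality \cite{Gor}, in the following form (see \cite{TOH}). Let $\xi\in\R^m$ and $g\in\R^{n-1}$ be independent standard Gaussian vectors, let $X$ be a compact set of pairs $(h,y)$, and let $f=f(h,y,\ell)$ be continuous. Then for every $\alpha\in\R$,
\[
\PP\Big(\min_{X}\max_{\|\ell\|=1}\{\ip{\ell}{Gh'}+f\}<\alpha\Big)
\le2\,\PP\Big(\min_{X}\max_{\|\ell\|=1}\{\|h'\|\ip{\ell}{\xi}+\ip{g}{h'}+f\}\le\alpha\Big).
\]
No convexity is required. Since $\psi$ is $1$-Lipschitz, $\Psi$ is $m^{-1/2}$-Lipschitz, and so
\[
\Psi(w)=\min_{y\in\R^m}\max_{\|\ell\|=1}\big\{\Psi(y)+m^{-1/2}\ip{\ell}{w-y}\big\}.
\]
Substitute this into $\Gamma$, condition on $z$, apply the inequality with $\|h\|=1$ and $\|y\|\le R$, and let $R\to\infty$. We obtain $\PP(\Gamma<\alpha)\le2\PP(\Gamma'\le\alpha)$, where
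\[
\Gamma'=\min_{\|h\|=1}\big\{\Psi(h_1|z|+\|h'\|\xi)+m^{-1/2}\ip{g}{h'}-\ip{\bar\phi}{h}\big\}.
\]
For fixed $h$, the first term is an $m^{-1/2}$-Lipschitz function of $(z,\xi)$ whose mean is given by \eqref{mean}. It depends only on the point $(h_1,\|h'\|)$ of a half circle, and it is $3$-Lipschitz in that point when $\|z\|,\|\xi\|\le2\sqrt m$. By Gaussian concentration and a finite net of the half circle, with probability at least $1-Ce^{-\gamma m}$,
\[
\sqrt{2\pi}\,\Gamma'\ge1-2\beta-\varepsilon/5-\big\|\chi-\sqrt{2\pi/m}\,(0,g)\big\|.
\]
The last norm has mean at most $\sqrt{\Delta^2+2\pi n/m}$ and is $\sqrt{2\pi/m}$-Lipschitz in $g$. After adjusting the constants, we conclude that with probability at least $1-Ce^{-\gamma m}$,
\begin{equation}\label{gamma}
\sqrt{2\pi}\,\Gamma(\bar\phi)\ge1-2\beta-\sqrt{\Delta^2+2\pi n/m}-\varepsilon/2.
\end{equation}
This proves (a). For (c), apply \eqref{gamma} at $\bar\phi=\eone/\sqrt{2\pi}$ and note that $\Gamma$ is $1$-Lipschitz in $\bar\phi$.

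Second, we prove (b). Fix a unit $h$ with $\ip{\chi}{h}=\Delta$, and fix $\tau'>\tau$ such that $\beta'=e^{-\tau'^2/2}\ge\beta-\varepsilon/4$. Corrupt the set $\Omega=\{i:|w_i|>\tau'\}$, by taking $b_i=0$ where $w_i<-\tau'$ and $b_i=2|\ip{a_i}{x_0}|$ where $w_i>\tau'$. Almost surely no $\ip{a_i}{x_0}$ vanishes, and then the one-sided derivative of $F$ at $x_0$ in the direction $h$ equals the right side of \eqref{descent}. This is an average of independent sub-Gaussian variables. By \eqref{mean}, its mean is
\[
\frac{1-2\beta'-\Delta}{\sqrt{2\pi}}\le-\frac{\varepsilon}{2\sqrt{2\pi}}.
\]
With probability at least $1-Ce^{-\gamma m}$ the derivative is negative and $|\Omega|\le\delta m$. On this event $x_0$ does not minimize $F$.
\end{proof}

We turn to the three lemmas used for Theorem \ref{thm:main}. The first two show that Gaussian matrices are regular and that regularity makes the score reliable.

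\begin{lemma}\label{lem:regular}
For each integer $k\ge1$ there are positive $c,\gamma$ such that, if $m\ge cn$, then $A$ is $k$-regular with probability at least $1-e^{-\gamma m}$.
\end{lemma}
\begin{proof}
Fix $j\le\min(n,101k^2)$, and let $W(Q)$ be the distance in the definition of regularity. For fixed $Q$, it is an $m^{-1/2}$-Lipschitz function of the standard Gaussian matrix $AQ$. Its mean depends only on $j$ and $m$, and tends to zero as $m\to\infty$ \cite{FG}. For large $c$ the mean is at most $1/(4k)$, so that
\[
\PP\big(W(Q)>1/(2k)\big)\le e^{-m/(32k^2)}.
\]
The admissible $Q$ have a $1/(4k)$-net in the Frobenius norm with at most $(1+8k\sqrt j)^{nj}$ elements. If $m\ge4n$, then $\|A\|\le2\sqrt m$ with probability at least $1-e^{-m/8}$, and on this event $|W(Q)-W(Q')|\le2\|Q-Q'\|_F$. A union bound over the net and over $j$ completes the proof for large enough $c$.
\end{proof}

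\begin{lemma}\label{lem:median}
Let $A$ be $k$-regular with $k\ge1000$. Then $\|A\|\le2\sqrt m$, and for each $h$ at most $0.06m$ indices satisfy $|\ip{a_i}{h}|<0.05\|h\|$. If in addition $x_0\ne0$, $\|\phi-x_0\|\le r\|x_0\|$, and \eqref{model} holds with $\delta\le1/3$, then \eqref{score} and \eqref{finite} hold.
\end{lemma}
\begin{proof}
For a unit $h$ and a uniformly random index $i$, regularity lets us couple $\ip{a_i}{h}$ with $Z$ so that their $L^2$ distance is at most $10^{-3}$. This gives the bound on $\|A\|$. By Chebyshev's inequality, it also gives
\[
\PP(|\ip{a_i}{h}|<0.05)\le\PP(|Z|<0.06)+0.01<0.06.
\]

The hypothesis on $\phi$ implies $\ip{x_0}{\phi}\ge\sqrt{1-r^2}\,\|x_0\|\|\phi\|$, which gives \eqref{finite}. If $\ip{w}{\phi}\ge0$, it also gives $\|w+x_0\|\ge\sqrt{1-r^2}\|x_0\|$, and hence
\[
\|w-x_0\|\le\|w+x_0\|+2\|x_0\|\le\frac{3\|w+x_0\|}{\sqrt{1-r^2}}.
\]
An uncorrupted residual equals $\min\{|\ip{a_i}{w-x_0}|,|\ip{a_i}{w+x_0}|\}$. Thus at most $(1/3+4/25)m<m/2$ residuals exceed $5\|w-x_0\|$. Likewise, at most $(1/3+0.12)m<m/2$ residuals are less than $0.05\min\{\|w-x_0\|,\|w+x_0\|\}$, a quantity that is at least $\|w-x_0\|/K$. This proves \eqref{score}.
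\end{proof}

The third lemma is where the threshold enters. If all search directions were nearly orthogonal to the error, then the residuals would be nearly masking.

\begin{lemma}\label{lem:direction}
Let $\delta<\delta^*(r)$. There is an integer $k\ge1000$, depending only on $r$ and $\delta$, such that the following holds for every $k$-regular $A$ and every $b$ as in \eqref{model}. The set $\mathcal E(w,\rho)$ always has $O(k^4)$ elements. If $x_0=w+Du$, where $\|u\|=1$, $0<D\le r\|x_0\|$ and $D\le\rho\le(1+1/k)D$, then some $q\in\mathcal E(w,\rho)$ satisfies $|\ip{q}{u}|\ge1/(45k^{3/2})$.
\end{lemma}
\begin{proof}
First, we show that for some $k\ge1000$ the hypotheses force
\begin{equation}\label{alt}
\max\Big\{\frac{|\ip{w}{u}|}{\|w\|},\ \max_{j,l\le k}|\ip{g_{jl}}{u}|,\ \max_{j,l\le k}|u^\top M_{jl}u|\Big\}\ge\frac1k .
\end{equation}
Suppose instead that there is a counterexample, of any dimensions, for every $k\ge1000$. In the $k$th one, choose $i$ uniformly at random and set
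\[
P_k=\frac{\ip{a_i}{w}}{\|w\|},\qquad Z_k=\ip{a_i}{u},\qquad Y_k=\frac{b_i-|\ip{a_i}{w}|}{\rho},\qquad t_k=\frac{D}{\|w\|}.
\]
The vector $u$ is within $2/k$ of a unit vector orthogonal to $w$. By regularity and $\|A\|\le2\sqrt m$, the pair $(P_k,Z_k)$ converges to $(P,Z)$ in $W_2$. In particular, the variables $Z_k^2$ are uniformly integrable. The inequality $D\le r\|w+Du\|$ gives $t_k^2\le r^2(1+t_k^2+2t_k/k)$. Along a subsequence, therefore, $t_k\to t\le r/\sqrt{1-r^2}$, and $(P_k,Z_k,Y_k)$ converges in law to some $(P,Z,Y)$ with $Y\in[-\infty,\infty]$.

With probability at least $1-\delta$, $Y_k$ equals $Y_k':=(D/\rho)\,y_{t_k}(P_k,Z_k)$. The map $(t,p,z)\mapsto y_t(p,z)$ is continuous wherever $p\ne0$, including at $t=0$. Hence $(Y_k,Y_k')$ converges in law to $(Y,y_t(P,Z))$. Since the diagonal is closed, the portmanteau theorem gives
\[
\PP\big(Y\ne y_t(P,Z)\big)\le\delta.
\]
The failure of \eqref{alt} and uniform integrability give, for all $j,l\ge0$,
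\[
\E\big[\omega(P)^j\omega(Y)^lZ\big]=\E\big[\omega(P)^j\omega(Y)^l(Z^2-1)\big]=0.
\]
Here $\omega$ extends to a homeomorphism of $[-\infty,\infty]$ onto $[-1,1]$. Polynomials are dense in $C([-1,1]^2)$, so \eqref{masking} holds. Replace the values $\pm\infty$ of $Y$ by two distinct real numbers that are not atoms of $Y$. This preserves \eqref{masking} and does not increase $\PP(Y\neq y_t(P,Z))$. We obtain $d(t)\le\delta<\delta^*(r)$, a contradiction.

Second, we fix such a $k$ and count the large eigenvalues of $M=M_{jl}$, for arbitrary $w\neq0$ and $\rho$. Let $N=101k^2$. Suppose that the columns of $Q\in\R^{n\times N}$ are orthonormal eigenvectors whose eigenvalues are all at least $1/(2k)$, or all at most $-1/(2k)$. Then
\[
\frac1{2k}\le\frac{|\operatorname{tr}(Q^\top MQ)|}{N}
\le\frac1m\sum_i\Big|\frac{\|Q^\top a_i\|^2}{N}-1\Big|
\le\sqrt{\frac2N}+\frac{2\sqrt N+1}{N}\le\frac5{\sqrt N}<\frac1{2k}.
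\]
The second inequality uses $|T_i^{jl}|\le1$. The third uses a coupling of $Q^\top a_i$ with a standard Gaussian vector at $L^2$ distance at most $1$, together with the variance $2N$ of a $\chi^2_N$ variable. This contradiction shows that $M$ has at most $202k^2$ eigenvalues of magnitude at least $1/(2k)$. Hence $|\mathcal E(w,\rho)|=O(k^4)$.

Finally, we apply \eqref{alt}. If its first term is at least $1/k$, take $q=w/\|w\|$. If $|\ip{g_{jl}}{u}|\ge1/k$, take $q=g_{jl}/\|g_{jl}\|$ and use $\|g_{jl}\|\le2$. If $|u^\top M_{jl}u|\ge1/k$, let $\Pi$ be the projection onto the span of the eigenvectors that $M_{jl}$ contributes to $\mathcal E(w,\rho)$. Since $\|M_{jl}\|\le5$, we have $1/k\le5\|\Pi u\|^2+1/(2k)$. One of these eigenvectors therefore satisfies $\ip{q}{u}^2\ge1/(2020k^3)$, which suffices.
\end{proof}

It remains to prove the two propositions. The lower bounds on $\delta^*$ come from testing \eqref{masking} against two explicit families of quadratics.

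\begin{proof}[Proof of Proposition \ref{prop:values}]
Condition on $P$, and replace $Z$ by $Z\sgn(P)$, which preserves \eqref{masking}. The uncorrupted residual becomes $y_t=|Z+s|-s$, where $s=|P|/t$. For $t=0$ we set $s=\infty$, and $y_0=Z$.

Let $Y$ be masking. Let $\mathcal Q$ be a finite set of linear combinations of $z$ and $z^2-1$, and let $y\mapsto q_y\in\mathcal Q$ be a measurable rule. Both may depend on $s$. By \eqref{masking}, $\E[q_Y(Z)\mid P]=0$. Considering the cases $Y=y_t$ and $Y\neq y_t$ separately, we get
\begin{equation}\label{dual}
\PP(Y\ne y_t\mid P)=\tfrac12\E\big[q_Y(Z)+2\cdot\mathbf 1_{Y\ne y_t}\mid P\big]
\ge\tfrac12\E_Z\min\Big\{q_{y_t}(Z),\ 2+\min_{q\in\mathcal Q}q(Z)\Big\}.
\end{equation}

First, let $s\ge1.1$. Take $q_y(z)=z\sgn(y)$ if $|y|>3/4$, and $q_y(z)=\frac{12}7(1-z^2)$ otherwise, so that $\mathcal Q$ has three elements. When $s=\infty$, the minimum in \eqref{dual} equals
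\[
\begin{cases}
\frac{12}7(1-Z^2),&|Z|\le\frac34,\\
|Z|,&\frac34<|Z|\le1,\\
2-|Z|,&1<|Z|\le\frac43,\\
2+\frac{12}7(1-Z^2),&|Z|>\frac43.
\end{cases}
\]
Using $\nu'=-z\nu$ and $(z\nu)'=(1-z^2)\nu$, the right side of \eqref{dual} is
\begin{equation}\label{d0}
\tfrac{16}7\nu(\tfrac34)-2\nu(1)-\tfrac97\nu(\tfrac43)+2\tail(1)=0.31081\ldots
\end{equation}
For finite $s$, we have $y_t=Z$ when $Z\ge-s$. When $\frac34-2s<Z<-s$, both $y_t$ and $Z$ are less than $-\frac34$. So the rule selects the same polynomial as before, except with probability at most $\tail(2s-\frac34)$. Changing the selected polynomial changes the minimum in \eqref{dual} by at most $2$. Therefore
\begin{equation}\label{large}
\PP(Y\ne y_t\mid P)\ge0.3108-\tail(2s-\tfrac34)\qquad(s\ge1.1).
\end{equation}

Second, let $s<1.1$. Put $R=\sqrt{1+s^2}$ and $q(z)=(z+s)^2/R^2-1=(z^2-1+2sz)/R^2$. Take $\mathcal Q=\{q,-q\}$ and $q_y=\sgn(q(y))\,q$. Since $q(y_t)=q(Z)$, $\E q(Z)=0$ and $q\ge-1$, the right side of \eqref{dual} is
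\begin{align*}
H(s)&=\tfrac12\E\min\{|q(Z)|,2-|q(Z)|\}=\E q(Z)_+-\E(q(Z)-1)_+\\
&=\int_1^2\Big[\tail(\sqrt\alpha R-s)+\tail(\sqrt\alpha R+s)\Big]\,d\alpha .
\end{align*}
With $x=\sqrt\alpha Rs$, the derivative of the integrand in $s$ has the sign of $R^2-x\coth x$. As $x\coth x\le1+x^2/3$, this is at least $s^2(1-\alpha R^2/3)$, which is nonnegative for $s\le0.7$. Thus $H(s)\ge H(0)$ on $[0,0.7]$. Also, $\tail$ is convex and decreasing on $[0,\infty)$, and $\int_1^2\sqrt\alpha\,d\alpha<1.22$. Jensen's inequality gives
\[
H(s)\ge\tail(1.22R-s)+\tail(1.22R+s).
\]
Both arguments are convex in $s$, so on an interval they are largest at an endpoint. We find
\[
H(s)\ge
\begin{cases}
2\tail(1.22)>0.2224,&0\le s\le0.7,\\
\tail(0.79)+\tail(2.37)>0.2236,&0.7\le s\le0.8,\\
\tail(0.763)>0.2227,&0.8\le s\le1.1.
\end{cases}
\]

Let $L(s)=0.222$ for $s<1.1$, and let $L(s)$ be the right side of \eqref{large} for $s\ge1.1$. This function is nondecreasing, and we have shown that $d(t)\ge\E L(|P|/t)\ge0.222$. For $r=1/2$ we have $t\le1/\sqrt3$, so $\delta^*(1/2)\ge\E L(\sqrt3|P|)$. The variable $\sqrt3|P|$ exceeds $1.1$ with probability greater than $0.525$, and its density on $[1.1,\infty)$ is less than $0.377$. Moreover,
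\[
\int_{1.1}^\infty\tail(2s-\tfrac34)\,ds=\tfrac12\big[\nu(1.45)-1.45\,\tail(1.45)\big]<0.0165.
\]
Hence
\[
\delta^*(1/2)\ge0.222+(0.3108-0.222)(0.525)-(0.377)(0.0165)>0.262.
\]

Next, $y_t$ and $y_0$ differ only when $Z<-|P|/t$, so
\begin{equation}\label{cont}
|d(t)-d(0)|\le\frac{\arctan t}{\pi}.
\end{equation}
Since $d(0)\ge0.3108$ by \eqref{d0}, we get $\delta^*(r)\ge0.3108-\arcsin(r)/\pi$.

For the upper bound, we construct a masking $Y$ that equals $Z$ whenever $|Z|\le1$. For $z\in(0,1)$, define $z'>1$ by $z'\nu(z')=z\nu(z)$. This is a decreasing bijection onto $(1,\infty)$, and
\[
\theta:=\Big|\frac{dz}{dz'}\Big|=\frac{z'-1/z'}{1/z-z}.
\]
The inequality $x\le\sinh x$ at $x=-2\log z$ reads $z^{-1}\nu(z^{-1})\le z\nu(z)$. Thus $z'\le1/z$ and $\theta\le1$. When $Z=\pm z'$, set $Y=\mp z$ with probability $(1+\theta)/2$, and $Y=\pm z$ otherwise. Given $Y=z$, the variable $Z$ takes the values $z,-z',z'$ with weights proportional to
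\[
\nu(z),\qquad\frac{1+\theta}{2\theta}\,\nu(z'),\qquad\frac{1-\theta}{2\theta}\,\nu(z').
\]
Against these weights, $Z$ sums to $z\nu(z)-z'\nu(z')=0$, and $Z^2-1$ sums to
\[
z\nu(z)\big[(z-1/z)+(z'-1/z')/\theta\big]=0.
\]
Negative values of $Y$ are symmetric. So $Y$ is masking, and $\delta^*(r)\le d(0)\le2\tail(1)<0.3174$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hard}]
By the definition of $\delta^*$ and \eqref{cont}, there are $t\in(0,r/\sqrt{1-r^2}]$ and a masking $Y$ with $\PP(Y\ne y_t(P,Z))<\delta$. Write $a_i=(P_i,G_i)\in\R\times\R^{n-1}$. Under $\PP_1$, draw $u$ uniformly from the unit sphere of $\R^{n-1}$, and set $x_0=(1,tu)$ and $Z_i=\ip{G_i}{u}$. Draw the $Y_i$ independently from the conditional law of $Y$ given $(P,Z)=(P_i,Z_i)$, and let $b_i=|P_i|+tY_i$. This gives (i). Under $\PP_0$, let $O=(P_i,b_i)_{i\le m}$ have the same law as under $\PP_1$, and let the $G_i$ be standard Gaussian and independent of $O$.

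For (ii), choose $\PP_1$ if the output of the algorithm is not a multiple of $\eone$ and exactly fits some measurement in the second half. This event has probability $1-o(1)$ under $\PP_1$. Under $\PP_0$ it has probability zero, since each $G_i$ in the second half is independent of the output and of $(P_i,b_i)$.

For (iii), let $H_j$ denote the normalized Hermite tensor of order $j$, and let $\zeta_j(P,Y)=\E[H_j(Z)\mid P,Y]$. Then $\E\zeta_j^2\le1$, and $\zeta_1=\zeta_2=0$ by \eqref{masking}. Under $\PP_1$, the vector $u$ is independent of $O$. Given $u$ and $O$, the $G_i$ are independent and
\[
\E_1[H_j(G_i)\mid u,O]=\zeta_j(P_i,Y_i)\,u^{\otimes j}.
\]
Expand $f$ in the tensors $\bigotimes_iH_{\alpha_i}(G_i)$, where $\alpha\in\{0,1,\dots\}^m$ and the coefficients depend on $O$. If $u'$ is an independent copy of $u$, the Cauchy--Schwarz inequality gives
\[
|\E_1f-\E_0f|^2\le\operatorname{Var}_0(f)\sum_{0<|\alpha|\le D}\E\ip{u}{u'}^{|\alpha|}\prod_{i=1}^m\E\zeta_{\alpha_i}^2 .
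\]
Only those $\alpha$ whose nonzero entries are all at least $3$ contribute. At most $2^jm^{j/3}$ of them have $|\alpha|=j$, and $0\le\E\ip{u}{u'}^j\le(j/(n-1))^{j/2}$. The sum is therefore at most
\[
\sum_{j\ge3}\Big(2m^{1/3}\sqrt{D/(n-1)}\Big)^j=o(1).\qedhere
\]
\end{proof}

\end{document}
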